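# Minimax Limits of Plausible Screening for Convex Lipschitz Performance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plausible screening removes suboptimal solutions of a simulation-optimization problem by exploiting known properties of the performance function. We determine how much evidence any such procedure needs when the function is convex and $\gamma$-Lipschitz on a cube of fixed dimension $d\ge2$. We assume that $n$ independent normal replications with known variance $\sigma^2$ are taken at each of $k$ preselected solutions. Evidence against a solution is measured by the squared distance, in standard errors, from the true means to the nearest means under which that solution could be optimal. Let $N=nk\gamma^2/\sigma^2$. For space-filling experimental sets, such as uniform random ones, the evidence needed in the worst case is $\min\{k,N^{(d-1)/(d+3)}\}^{1+o(1)}$. This is the exponent for estimating a convex function of $d-1$ variables. The lower bound applies to every valid procedure. The upper bound holds for every experimental set and is attained by plausible screening with a new discrepancy, which we do not know how to evaluate efficiently. The existing quadratic discrepancy is optimal up to a factor $k^{o(1)}$ when $n\gamma^2/\sigma^2\ge k^{4/(d-1)}$. It loses a polynomial factor when $n\gamma^2/\sigma^2=k^{a}$ with $0\le a<4/(d-1)$.

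## 1 Introduction

A simulation experiment at a limited number of solutions can rule out many others, provided that the performance function has known structure. The plausible screening (PS) framework of Eckman et al. [2022], which builds on Plumlee and Nelson [2018], discards a solution when every admissible function that makes it optimal fits the data poorly. The framework has since been extended to gradient estimates [Eckman et al., 2021] and estimated Lipschitz constants [Keslin et al., 2024]; see Zhao et al. [2025] for a survey.

The guarantees of Eckman et al. [2022] say that optimal solutions are rarely discarded, and that detectably suboptimal ones are discarded as the number of replications $n$ grows. The number of simulated solutions $k$ is held fixed. Those authors observe that their procedures are conservative, and they propose studying the regime in which $k$ and $n$ grow together. We ask how much power could be gained in this regime by any change of discrepancy, cutoff, or method.

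Screening one solution is a test of a convex hypothesis about a normal mean vector. Blanchard et al. [2018], following Juditsky and Nemirovski [2002], show that a squared separation of order $k$ suffices for every convex hypothesis, and that order $k/\log^3k$ is necessary for an orthant. Their alternatives are unrestricted, whereas ours must themselves be convex functions. Wei et al. [2019] study restricted alternatives for certain nested pairs of cones. Cai et al. [2024] give optimal inference for the minimizer of a convex function of one variable, and Zheng et al. [2026] study the identification of near-optimal regions under adaptive sampling. For our problem, one can also screen by first estimating the whole function. The minimax rate for convex Lipschitz regression [Balázs et al., 2015] then leads to a squared separation of order $N^{d/(d+4)}$, up to logarithms, where $N$ is the normalized simulation budget. We know of no earlier result that improves on both this bound and the bound of order $k$ for $d\ge2$, or that gives a polynomial lower bound.

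We show that the correct exponent is $(d-1)/(d+3)$. For the upper bound, we prove that the nearest function making a solution optimal can be taken to be a cone wherever it differs from the truth. This reduces the number of contrasts that must be examined. For the lower bound, we construct a random convex function whose suboptimality at a given solution is concealed at every distance from that solution. Both arguments use established tools: finite families of linear tests [Goldenshluger et al., 2015], the entropy of convex sets [Bronshtein, 1976], and moment-matching priors [Juditsky and Nemirovski, 2002]. The same entropy gives the same exponent for estimating a convex set from its support function [Guntuboyina, 2012].

Section 2 formulates the problem. Section 3 constructs the new discrepancy, and Section 4 gives lower bounds for arbitrary procedures and for existing ones. Section 5 discusses the restrictions of our results. Proofs are in the appendices.

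## 2 Setting and Goals

This section specifies the sampling model and the criterion by which procedures are compared.

### 2.1 Stochastic Simulation and Functional Properties

The solution space is $\mathcal X=[-1,1]^d$, and the experimental set $\mathsf X=\{x_1,\dots,x_k\}\subset\mathcal X$ is fixed before sampling. At each $x_i$ we take $n$ independent $\mathcal N(\mu(x_i),\sigma^2)$ replications, independently across solutions, with $\sigma$ known. The vector of sample means is sufficient and satisfies
$$\widehat\mu=\mu(\mathsf X)+\tau Z,\qquad \tau\equiv\sigma/\sqrt n,\qquad Z\sim\mathcal N(0,I_k).$$

The performance function $\mu$ is known to lie in the space $\mathscr M$ of convex functions on $\mathcal X$ that are $\gamma$-Lipschitz in the Euclidean norm $\|\cdot\|$. We allow $\gamma=\infty$, meaning that only convexity is known. Let $\mathscr M(x_0)$ consist of the members of $\mathscr M$ that are minimized at $x_0$, and let $\mathsf M(x_0)\equiv\{m(\mathsf X):m\in\mathscr M(x_0)\}$. This set is convex and invariant under adding constants. For $\gamma<\infty$ it is closed by the Arzelà–Ascoli theorem. The normalized budget is
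$$N\equiv nk\gamma^2/\sigma^2=k\gamma^2/\tau^2.$$

### 2.2 Statistical Guarantees

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A *procedure* is any rule, possibly randomized, that maps the data to a retained set $\mathcal S\subseteq\mathcal X$.

**Definition 1 (Confidence).** *A procedure has confidence $1-\alpha$ if $\mathbb P_\mu(x_0\in\mathcal S)\ge1-\alpha$ for all $x_0\in\mathcal X$ and $\mu\in\mathscr M(x_0)$.*

Given a discrepancy $d_{\mathsf n}$ and a cutoff $\mathsf D$, PS retains $x_0$ when $\inf_{\mathsf m\in\mathsf M(x_0)}d_{\mathsf n}(\mathsf m,\widehat\mu)\le\mathsf D$. With known variance, the quadratic and maximum discrepancies of Eckman et al. [2022] are
$$d^2_{\mathsf n}=\|\widehat\mu-\mathsf m\|^2/\tau^2\qquad\text{and}\qquad d^\infty_{\mathsf n}=\|\widehat\mu-\mathsf m\|_\infty/\tau.$$
Their cutoffs are the $1-\alpha$ quantiles of $\|Z\|^2$ and $\|Z\|_\infty$.

We measure the evidence against $x_0$ by the *signal*
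$$\Delta(\mu,x_0)\equiv\inf_{\mathsf m\in\mathsf M(x_0)}\|\mu(\mathsf X)-\mathsf m\|^2/\tau^2.$$
Because $\mathsf M(x_0)$ is convex, the Neyman–Pearson test against the nearest point of its closure is valid on all of $\mathsf M(x_0)$. Hence a valid procedure tailored to the pair $(\mu,x_0)$ can discard $x_0$ with probability $\Phi(\sqrt\Delta-\Phi^{-1}(1-\alpha))$, and no valid procedure can do better. A signal of constant size is therefore enough for such an oracle. We ask how much more is needed when $\mu$ is unknown.

**Definition 2 (Screening threshold).** *The threshold of a procedure is the infimum of all $\rho\ge0$ such that $\mathbb P_\mu(x_0\in\mathcal S)\le\beta$ whenever $\mu\in\mathscr M$, $x_0\in\mathcal X$, and $\Delta(\mu,x_0)>\rho$. The minimax threshold $\rho^*$ is the infimum of the thresholds of all procedures with confidence $1-\alpha$.*

### 2.3 Experimental Sets

Our lower bounds require the following condition. The upper bound does not.

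**Definition 3 (Space-filling).** *The set $\mathsf X$ is space-filling with constant $\Lambda$ if every convex $\Omega\subseteq\mathcal X$ satisfies*
$$k\operatorname{vol}(\Omega)/\Lambda-\Lambda\log k\le|\mathsf X\cap\Omega|\le\Lambda\,(k\operatorname{vol}(\Omega)+\log k).$$

Throughout, $c$ and $C$ denote positive constants that depend only on $d,\alpha,\beta$, and $\Lambda$.

Independent uniform points are space-filling, with $\Lambda$ depending only on $d$, with probability tending to one. Indeed, the relative Vapnik–Chervonenkis inequalities [Boucheron et al., 2005, Section 5] show that, with such probability, every ellipsoid of uniform measure $p$ contains between $kp/2-C\log k$ and $2kp+C\log k$ points. By John's theorem, a convex body lies between two ellipsoids with volume ratio $d^d$.

## 3 Screening Using Conic Structure

In this section $\gamma<\infty$. We extend each $f\in\mathscr M$ to $\mathbb R^d$ as $\min_{y\in\mathcal X}\{f(y)+\gamma\|x-y\|\}$. This preserves convexity, the Lipschitz bound, and minimizers.

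### 3.1 The Nearest Function for Which a Solution Is Optimal

Call $g:\mathbb R^d\to\mathbb R$ a *cone function* if it is convex, positively homogeneous, and $\gamma$-Lipschitz.

**Lemma 1.** *Let $\mu\in\mathscr M$ and $f\in\mathscr M(x_0)$. There exist a cone function $g$ and an $m\in\mathscr M(x_0)$ such that, at every $x$, the value $m(x)$ lies between $\mu(x)$ and $f(x)$ and equals either $\mu(x)$ or $f(x_0)+g(x-x_0)$.*

Suppose that $f(\mathsf X)$ is the projection of $\mu(\mathsf X)$ onto $\mathsf M(x_0)$. Uniqueness of the projection forces $m(\mathsf X)=f(\mathsf X)$. The residual $a\equiv\mu(\mathsf X)-f(\mathsf X)$ therefore satisfies
$$a_i=0\quad\text{or}\quad a_i=\mu(x_i)-f(x_0)-g(x_i-x_0),\qquad i=1,\dots,k.\tag{1}$$

The oracle tests the single contrast $a$. A cone function is the support function of a convex set, and convex sets in $\mathbb R^d$ have the entropy of convex functions of $d-1$ variables. We show that a few more convex sets determine the second expression in (1) up to a constant relative error and a small additive error. This accuracy is enough to test with.

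**Lemma 2.** *For every $\mathsf X$ and $\varepsilon\in(0,1]$ there is a nonempty set $\mathsf V$ of unit vectors in $\mathbb R^k$ with*
$$\log|\mathsf V|\le C\varepsilon^{-(d-1)/2}\log^3(2/\varepsilon)$$
*and the following property. Whenever $\mu\in\mathscr M$ and $\Delta(\mu,x_0)>0$, some $v\in\mathsf V$ satisfies*
$$v^\top(\mu(\mathsf X)-\mathsf m)/\tau\ge\tfrac13\sqrt{\Delta(\mu,x_0)}-C\varepsilon\sqrt N\qquad\text{for all }\mathsf m\in\mathsf M(x_0).$$

### 3.2 A New Standardized Discrepancy

Take $\mathsf V$ from Lemma 2 with $\varepsilon=N^{-2/(d+3)}$, and define
$$d^\star_{\mathsf n}(\mathsf m,\widehat\mu)\equiv\max\left\{\frac{\max_{v\in\mathsf V}|v^\top(\widehat\mu-\mathsf m)|}{\tau\sqrt{2\log(4|\mathsf V|/\alpha)}},\ \frac{\|\widehat\mu-\mathsf m\|}{\tau\sqrt{2k/\alpha}}\right\}.$$
This discrepancy does not depend on the solution being screened.

**Theorem 1.** *Let $d\ge1$, $\gamma<\infty$, and $N\ge2$. For every experimental set, PS with $d^\star_{\mathsf n}$ and cutoff $1$ has confidence $1-\alpha$ and threshold at most*
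$$C\min\{k,\ N^{(d-1)/(d+3)}\log^3N\}.$$

## 4 Limits on Screening

In this section $d\ge2$ and
$$K\equiv\min\{k,\ N^{(d-1)/(d+3)}\},$$
so that $K=k$ when $\gamma=\infty$.

### 4.1 Arbitrary Procedures

Theorem 2 shows that, somewhat below the signal level $K$, every valid procedure has a suboptimal instance on which its power is barely above $\alpha$.

**Theorem 2.** *Let $d\ge2$ and $\gamma\in(0,\infty]$, and let $\mathsf X$ be space-filling. Fix $\eta>0$ and suppose that $K$ is sufficiently large in terms of $d,\Lambda$, and $\eta$. For every procedure with confidence $1-\alpha$, there is a $\mu\in\mathscr M$ such that*
$$\Delta(\mu,0)\ge K\exp\{-C(\log\log K)^2\}\qquad\text{and}\qquad\mathbb P_\mu(0\notin\mathcal S)\le\alpha+\eta.$$

To see the difficulty, divide a cone with its apex at the origin into about $K$ thin sectors. The origin is suboptimal if the tangent plane in some sector passes above the minimum value there. Moment matching can hide these intercepts far from the apex. Near the apex, however, convexity spreads a high intercept into neighboring sectors, where averaging would reveal it.

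We therefore nest the sectors in a tree, with coarser sectors governing shells closer to the origin. A high intercept passes from a sector to many of its children. Each child nevertheless has the same low-order moments whatever the state of its parent. The construction resembles non-reconstruction for broadcasting on trees [Mossel, 2001].

**Corollary 1.** *Fix $d\ge2$, $\Lambda$, $\alpha$, and $\beta$. For space-filling experimental sets and $\gamma\in(0,\infty]$, we have $\rho^*=K^{1+o(1)}$ as $K\to\infty$.*

The lower bound is Theorem 2 with $\eta<1-\alpha-\beta$. The upper bound is Theorem 1 when $\gamma<\infty$, and Theorem 3(a) below when $\gamma=\infty$.

### 4.2 Existing Standardized Discrepancies

**Theorem 3.** *(a) For every $\mathsf X$ and $\gamma\in(0,\infty]$, PS with $d^2_{\mathsf n}$ has threshold at most $Ck$.*

*(b) Let $d\ge2$ and $\gamma<\infty$, let $\mathsf X$ be space-filling, and let $k$ and $N$ be sufficiently large. Then PS with $d^2_{\mathsf n}$ has threshold at least $c\min\{k/\log k,\,N^{d/(d+4)}\}$, and PS with $d^\infty_{\mathsf n}$ has threshold at least $c\min\{k/\log k,\,N\}$.*

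We have $K=k$ exactly when $n\gamma^2/\sigma^2\ge k^{4/(d-1)}$. In that range, and for every $n$ when only convexity is known, no procedure improves the threshold of $d^2_{\mathsf n}$ on a space-filling set by more than a factor $k^{o(1)}$.

Suppose instead that $n\gamma^2/\sigma^2=k^a$ for a fixed $0\le a<4/(d-1)$. Then $d^\star_{\mathsf n}$ improves on both $d^2_{\mathsf n}$ and $d^\infty_{\mathsf n}$ by a power of $k$. For example, when $d=2$ and $a=0$, the minimax threshold is $k^{1/5+o(1)}$. The two existing discrepancies need at least $ck^{1/3}$ and $ck/\log k$, respectively.

## 5 Conclusions and Discussions

For convex Lipschitz functions and space-filling experimental sets, screening has the exponent of estimation in one dimension fewer. The PS framework can attain this exponent through a change of discrepancy alone. The results also bear on how a fixed budget should be divided. Once $k$ exceeds $N^{(d-1)/(d+3)}$, simulating more solutions with fewer replications each no longer changes the exponent of the minimax threshold.

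Several restrictions remain. The dimension is fixed, the variance is known, and sampling is independent and single-stage. The bounds differ by a factor $\exp\{O((\log\log K)^2)\}$. Regular lattices have empty slabs and do not satisfy Definition 3 with a fixed constant, so only the upper bounds cover them. Finally, $\mathsf V$ can be exponentially large. Finding a tractable discrepancy with the same exponent is the main open question.

# Appendices

We repeatedly use the following fact. A convex function on $\mathbb R^d$ that is bounded above by $\gamma\|x\|$ plus a constant is $\gamma$-Lipschitz, because each of its subgradients has norm at most $\gamma$.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Translate so that $x_0=0$ and $f(0)=0$, so $f\ge0$. Define
$$g(x)=\inf_{t>0}\,t\max\{\mu,f\}(x/t),\qquad\mu^\downarrow(x)=\inf_{0<t\le1}t\,\mu_+(x/t),\qquad m=\max\{g,\mu^\downarrow\}.$$
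Both $g$ and $\mu^\downarrow$ are convex, being partial infima of perspective functions. They are nonnegative, and letting $t\to0$ bounds them by $\gamma\|x\|$. Also, $g$ is positively homogeneous. Thus $g$ is a cone function and $m\in\mathscr M(0)$. Taking $t=1$ gives $m\le\max\{\mu,f\}$.

Fix $x$ and put $a(t)=t\mu(x/t)$ and $b(t)=tf(x/t)$. Then $a$ is convex, and $b$ is nonnegative and nonincreasing.

If $a(t)\ge a(1)$ for all $t\le1$, then $\mu^\downarrow(x)=\mu_+(x)$. Hence $m(x)=\max\{g(x),\mu(x)\}$, which has both required properties.

Otherwise, convexity gives $a(t)\ge a(1)$ for all $t\ge1$. Since $b(t)\ge b(1)$ for $t\le1$, we obtain $g(x)\ge\min\{\mu(x),f(x)\}$. Moreover,
$$g(x)\ge\inf_{t>0}a_+(t)=\inf_{0<t\le1}a_+(t)=\mu^\downarrow(x),$$
so $m(x)=g(x)$. $\square$

### A.2 Proof of Lemma 2

Rescale lengths and function values so that $\mathcal X$ has diameter $1$ and $\gamma=1$. For each pair $(\mu,x_0)$, choose $f$, $g$, and $a$ as in (1), and set
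$$\bar\mu(x)=\mu(x_0+x)-f(x_0),\qquad\psi=\bar\mu-g.$$
Since $\mathsf M(x_0)$ is invariant under adding constants, $\sum_ia_i=0$. The function $\mu-f$ is $2$-Lipschitz, so $|\bar\mu(0)|\le2$. Hence $|\psi|\le4$ on the unit ball.

*Step 1: describing $\psi$ by convex sets.* Let $\mathcal B$ consist of the numbers $\pm\varepsilon(5/4)^j$, $j=0,1,\dots$, up to the first $j$ for which $\varepsilon(5/4)^j\ge10$. For $b,o\in\mathcal B$, define
$$P_{b,o}=\{p:\ b+o+p^\top y\le\max\{\bar\mu(y),\,b+g(y)\}\text{ for all }y\in\mathbb R^d\},$$
$$G_b(x)=\max_{o\in\mathcal B}\ \sup_{p\in P_{b,o}}\,(o+p^\top x)-g(x).$$
Each $P_{b,o}$ is a compact convex subset of the unit ball, possibly empty. The function $g$ is the support function of a nonempty such set $P_g$. Since $P_g\subseteq P_{b,-\varepsilon}$, the function $G_b$ is finite.

We claim that, for $\|x\|\le1$ and $|b|\le6$,
$$G_b(x)\le(\psi(x)-b)_+,\qquad\text{and}\qquad G_b(x)\ge\tfrac45(\psi(x)-b)-2\varepsilon\ \text{ if }\psi(x)>b.\tag{2}$$
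The first inequality follows from the definition of $P_{b,o}$.

For the second, let $\ell$ be an affine minorant of $\bar\mu$ touching it at $x$, and let $\ell_g$ be a linear minorant of $g$ touching it at $x$. Put $o^*=\ell(0)-b$. Since $|\ell(0)|\le4$, we have $|o^*|\le10$.

If $|o^*|\ge\varepsilon$, choose $\lambda\in[4/5,1]$ with $\lambda o^*\in\mathcal B$. The affine function $\lambda\ell+(1-\lambda)(b+\ell_g)$ has its slope in $P_{b,\lambda o^*}$, and its value at $x$ is $b+g(x)+\lambda(\psi(x)-b)$. If $|o^*|<\varepsilon$, lowering $\ell$ by $o^*+\varepsilon\le2\varepsilon$ shows that its slope lies in $P_{b,-\varepsilon}$. Either case gives (2).

*Step 2: coding.* The nonempty compact convex subsets of the unit ball can be partitioned into at most $\exp\{C\varepsilon^{-(d-1)/2}\log(2/\varepsilon)\}$ classes of Hausdorff diameter at most $\varepsilon$. For $d\ge2$ this holds even without the logarithm [Bronshtein, 1976], and for $d=1$ it is elementary. Also partition $\mathcal X$ into at most $C\varepsilon^{-d}$ classes of diameter at most $\varepsilon$.

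The *code* of $(\mu,x_0)$ lists the classes of $x_0$, of $P_g$, and of every $P_{b,o}$, with the empty set forming its own class. Since $|\mathcal B|\le C\log(2/\varepsilon)$, the number of codes obeys the bound claimed for $|\mathsf V|$.

Suppose that $(\mu,x_0)$ and $(\mu',x_0')$ have the same code. On the unit ball, $|g-g'|\le\varepsilon$ and $|G_b-G_b'|\le2\varepsilon$. Fix $x$ in that ball, and let $b$ be the smallest element of $\mathcal B$ with $b\ge\psi'(x)$. Then $|b|\le5$ and $b\le\psi'(x)+|\psi'(x)|/4+2\varepsilon$.

By (2), $G_b'(x)\le0$. Hence $G_b(x)\le2\varepsilon$, and (2) gives $\psi(x)\le b+5\varepsilon$. Thus $\psi\le\psi'+|\psi'|/4+7\varepsilon$. Combining this with the symmetric inequality yields
$$|\psi-\psi'|\le|\psi'|/3+10\varepsilon\quad\text{on the unit ball.}$$
Evaluate this at $x_i-x_0'$, and use (1), $|g-g'|\le\varepsilon$, and $\|x_0-x_0'\|\le\varepsilon$. Whenever $a_i'\ne0$, we obtain
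$$\big|\mu(x_i)-\mu'(x_i)-f(x_0)+f'(x_0')\big|\le|a_i'|/3+12\varepsilon.\tag{3}$$

*Step 3: the contrasts.* For each code that has a nonzero residual, select a pair $(\mu',x_0')$ whose residual norm is at least half the supremum for that code. Put $v=a'/\|a'\|$ into $\mathsf V$. If there is no such code, any one unit vector will do.

Let $(\mu,x_0)$ have this code and let $\mathsf m\in\mathsf M(x_0)$. Translating the underlying function gives $\mathsf m'\in\mathsf M(x_0')$ with $\|\mathsf m-\mathsf m'\|_\infty\le\varepsilon$. The projection inequality gives $a'^\top(\mu'(\mathsf X)-\mathsf m')\ge\|a'\|^2$. Using (3) and $\sum_ia_i'=0$, we conclude that
$$v^\top(\mu(\mathsf X)-\mathsf m)\ge\tfrac23\|a'\|-13\varepsilon\sqrt k\ge\tfrac13\|a\|-13\varepsilon\sqrt k.$$
Undo the rescaling and divide by $\tau$. $\square$

### A.3 Proof of Theorem 1

A Gaussian union bound and Markov's inequality show that each term of $d^\star_{\mathsf n}(\mu(\mathsf X),\widehat\mu)$ exceeds $1$ with probability at most $\alpha/2$. When neither does, every minimizer of $\mu$ is retained. This proves confidence.

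With $v$ from Lemma 2, the solution $x_0$ is discarded whenever
$$\tfrac13\sqrt\Delta-C\varepsilon\sqrt N+v^\top Z>\sqrt{2\log(4|\mathsf V|/\alpha)}.$$
Here $v^\top Z$ is standard normal and $\varepsilon^2N=\varepsilon^{-(d-1)/2}=N^{(d-1)/(d+3)}$. The event therefore has probability at least $1-\beta$ once $\Delta\ge CN^{(d-1)/(d+3)}\log^3N$.

The solution is also discarded whenever $\sqrt\Delta-\|Z\|>\sqrt{2k/\alpha}$. This event has probability at least $1-\beta$ once $\Delta\ge Ck$. $\square$

## B Tools for the Lower Bounds

Lemma 3 is a variant of the moment-matching argument in Juditsky and Nemirovski [2002] and Blanchard et al. [2018].

**Lemma 3.** *Let $L\ge9$ be an integer.*

*(a) Let $I$ be a compact interval, and let $h\notin I$ be within distance $|I|/(4L^3)$ of it. There are probability laws $\pi^0$ on $I$ and $\pi^1$ on $I\cup\{h\}$ with the same first $L$ moments and with $\pi^1(\{h\})\ge1-1/L$.*

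*(b) If two laws on $[-1,1]$ have the same first $L$ moments, then their convolutions with $\mathcal N(0,1)$ are within total variation distance $2^{-L}$.*

### B.1 Proof of Lemma 3

(a) Map the $L+1$ extremal points of the Chebyshev polynomial $T_L$ affinely onto points $y_0,\dots,y_L\in I$. Let $l_i$ be the value at $h$ of the $i$th Lagrange basis polynomial. The $l_i$ sum to one and alternate in sign, so
$$\sum_i|l_i|=T_L\big(1+2\operatorname{dist}(h,I)/|I|\big)\le T_L(\cosh L^{-3/2})=\cosh L^{-1/2}\le1+1/L.$$
The measures $\sum_i(l_i)_+\delta_{y_i}$ and $\delta_h+\sum_i(l_i)_-\delta_{y_i}$ agree on polynomials of degree at most $L$. Their common mass is at most $1+1/L$. Normalizing them proves (a).

(b) Let $D_j$ be the difference of the $j$th moments. Expanding the two densities in Hermite polynomials and applying Cauchy–Schwarz bounds the distance by
$$\tfrac12\Big(\sum_{j>L}D_j^2/j!\Big)^{1/2}\le(L!)^{-1/2}\le2^{-L}.\qquad\square$$

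The next lemma converts high intercepts into signal. Let $\Omega_0$ be the ball of radius $1/100$ about $(0,\dots,0,-1/5)$.

**Lemma 4.** *Let $d\ge2$ and let $\mathsf X$ be space-filling. Let $\mathcal U$ be a family of cubes in $[-1,1]^{d-1}$ with disjoint interiors and common side $w$, where $kw^{d-1}\ge C\log k$ for a sufficiently large $C$. Let $h>0$. Suppose that $\mu\le0$ on $\Omega_0$. Suppose also that, on each cone $\{r(u,1):u\in U,\ 0<r\le1/4\}$ with $U\in\mathcal U$, the function $\mu$ is within $h/8$ of an affine function whose value at the origin is $h$. Then*
$$\Delta(\mu,0)\ge ck\,|\mathcal U|\,w^{d-1}h^2/\tau^2.$$

### B.2 Proof of Lemma 4

Split each $U$ into $3^{d-1}$ equal open subcubes. Define one inner region by taking $u$ in the central subcube and $r\in(1/32,1/16)$. Define $2^{d-1}$ outer regions by taking $u$ in a corner subcube and $r\in(1/8,1/4)$. These regions are convex and disjoint, and each contains at least $ckw^{d-1}$ points of $\mathsf X$. The ball $\Omega_0$ contains at least $ck$ points.

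We can therefore form at least $ck|\mathcal U|w^{d-1}$ disjoint tuples of design points. Each tuple has a point $z$ from an inner region, one point $y_l$ from each associated outer region, and a point $y_0\in\Omega_0$.

The $u$-coordinate of $z$ is in the convex hull of those of the $y_l$, because there is one of them in each orthant around it. Comparing $r$-coordinates gives $z=\sum_{l\ge1}\lambda_ly_l$ with $\lambda_l\ge0$ and $\lambda_0\equiv1-\sum_{l\ge1}\lambda_l\ge1/2$. Every convex $f$ minimized at the origin thus satisfies
$$f(z)-\sum_{l\ge0}\lambda_lf(y_l)\le0.$$
For $\mu$, the same expression is at least $\lambda_0h-h/8-h/16\ge h/4$. Its coefficient vector has squared norm at most $2$, so each tuple contributes at least $h^2/32$ to $\|\mu(\mathsf X)-f(\mathsf X)\|^2$. $\square$

## C Proof of Theorem 2

### C.1 Parameters and the Tree

Put $L=\lceil2\log_2K\rceil$, $R=12L^3+2$, and $p_j=4^{2^j}$, so that $p_{j+1}=p_j^2$. Let $q$ be the largest power of two with
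$$q^{d-1}\le K\exp\{-C_1(\log\log K)^2\}.$$
Let $H$ be the first index with $p_H>q$. For large $K$, we have $q\ge4$, $p_H\le q^2$, and $1\le H\le2\log\log K$. Hence $R^H\le\exp\{C(\log\log K)^2\}$, with $C$ independent of $C_1$. We may therefore fix $C_1$ so that
$$kq^{-(d-1)}R^{-H(d-1)/2}\ge(k/K)\log^2K\ge\log K\log k.\tag{4}$$
The last step uses $k\ge K$. Define
$$B_j=c_0\,\tau\,(q^{d-1}/k)^{1/2}R^{-j},\qquad h=B_H,\qquad A=C_0q^2B_0.$$
The constant $C_0\ge12$ will be chosen large, and then $c_0$ small. Since $q^{d+3}\le N$, we have $A\le C_0c_0\gamma$. We can thus ensure that $7A\le\gamma$.

For $0\le j<H$, partition $[-1,1]^{d-1}$ into cubes of side $2p_j/q$, called the *cells* of level $j$. There are at most $K$ cells in total. The *core* of a cell is the concentric cube of half its side. For $j\ge1$, the core of a level-$j$ cell is a union of level-$(j-1)$ cells, because $4$ divides $p_j/p_{j-1}$.

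A *configuration* assigns a state $s_*\in\{0,h\}$ to the root and a state
$$s_Q\in I_j\cup\{h\},\qquad I_j\equiv[-B_j,-2B_{j+1}],$$
to each level-$j$ cell $Q$. A cell or the root is *active* if its state is $h$. A level-$(H-1)$ cell is *eligible* if the root is active. A cell of level $j<H-1$ is eligible if it lies in the core of an active cell of level $j+1$. A configuration is *admissible* if every active cell is eligible.

### C.2 The Performance Functions

By rescaling one fixed function, choose smooth functions $\chi_Q:\mathbb R^{d-1}\to[0,1]$ that vanish on the core of $Q$ and equal one outside a compact subset of the interior of $Q$. At level $j$ they satisfy
$$\|\nabla\chi_Q\|\le Cq/p_j,\qquad\|\nabla^2\chi_Q\|\le C(q/p_j)^2.$$
Put $b_j(t)=-B_j(2-t/p_{j+1})$. Define the *intercept field*
$$v(u,t)=\begin{cases}-2B_0,&0<t<4,\\ b_j(t)+\sum_{Q\text{ of level }j}\big(1-\chi_Q(u)^2\big)\big(s_Q-b_j(t)\big),&p_j\le t<p_{j+1},\ 0\le j<H,\\ s_*,&t\ge p_H.\end{cases}$$

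For $x\ne0$, write $r=\|x\|_\infty$ and let $x_{(1)},\dots,x_{(d)}$ be the coordinates of $x$. On the open cone $\mathcal C=\{r(u,1):r>0,\ u\in(-1,1)^{d-1}\}$, let $u$ be defined by $x=r(u,1)$. Off $\mathcal C$, interpret $v$ with every $\chi_Q=1$. Define
$$\phi(x)=A(\|x\|+r+4x_{(d)})+r\int_4^{1/r}v(u,t)\,dt,\qquad\phi(0)=s_*,\qquad\mu=\max\{\phi,0\}.$$

Since $8B_0+\sum_{j<H}2B_jp_{j+1}\le5q^2B_0\le A/2$, every configuration satisfies
$$\big|\phi(x)-A(\|x\|+r+4x_{(d)})-s_*(1-rp_H)_+\big|\le Ar/2.\tag{5}$$
It follows that $\phi$ is continuous, that $\phi\le7A\|x\|+h$, that $\phi>0$ on $\mathcal C$, and that $\phi<0$ on $\Omega_0$.

We now show that $\mu\in\mathscr M$ for every admissible configuration.

*Jumps of $v$ are upward.* This is clear at $t=4$. Consider $t=p_{j+1}$. The value to the right is always at least $-2B_{j+1}$. If $u$ is not in an active level-$j$ cell, the value to the left is at most $-2B_{j+1}$. If $u$ is in such a cell, admissibility makes the value to the right equal to $h$, while $v\le h$ everywhere.

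*Convexity on $\mathcal C$.* Here $r=x_{(d)}$ and $\phi=rF(u,1/r)$, where
$$F(u,t)=A\big(\sqrt{1+\|u\|^2}+5\big)+\int_4^tv(u,t')\,dt'.$$
By the perspective construction, it suffices to show that $F$ is convex on $(-1,1)^{d-1}\times(0,\infty)$. Because $p_{j+1}=p_j^2$,
$$\nabla_u^2F\succeq\Big(Ad^{-3/2}-C\sum_j(q/p_j)^2B_jp_{j+1}\Big)I\succeq(Ad^{-3/2}-Cq^2B_0)I.$$
For $p_j<t<p_{j+1}$ and $u$ in a level-$j$ cell $Q$,
$$F_{tt}=\chi_Q^2B_j/p_{j+1},\qquad\nabla_uF_t=2\chi_Q\,(b_j(t)-s_Q)\,\nabla\chi_Q.$$
Since $|b_j(t)-s_Q|\le3B_j$, completing the square gives, for all $(\xi,\zeta)\in\mathbb R^{d-1}\times\mathbb R$,
$$F_{tt}\zeta^2+2\zeta\,\xi^\top\nabla_uF_t\ge-36\|\nabla\chi_Q\|^2B_jp_{j+1}\|\xi\|^2\ge-Cq^2B_0\|\xi\|^2.$$
The left side vanishes when $\chi_Q=0$, and also when $t<4$ or $t>p_H$.

For large $C_0$, the Hessian of $F$ is thus positive semidefinite on every slab. Across the interfaces, $F$ and $\nabla_uF$ are continuous and $F_t=v$ jumps upward. Hence $F$ is convex.

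*Convexity elsewhere.* Near any nonzero point outside $\mathcal C$, every $\chi_Q$ equals one. There
$$\phi=A\|x\|+4Ax_{(d)}+\kappa(\|x\|_\infty),\qquad\kappa(r)=Ar+r\int_4^{1/r}v\,dt.$$
The function $\kappa$ is convex because $v$ is nondecreasing in $t$. It is nondecreasing because $\kappa'(0+)\ge A-5q^2B_0-hq^2\ge0$. So $\phi$ is locally convex on $\mathbb R^d\setminus\{0\}$. Since $d\ge2$, every segment is a limit of segments that avoid the origin, and continuity makes $\phi$ convex on $\mathbb R^d$.

The growth bound following (5) shows that $\mu$ is $7A$-Lipschitz, so $\mu\in\mathscr M$. If $s_*=0$, then $\mu(0)=0$ and hence $\mu\in\mathscr M(0)$.

### C.3 Two Indistinguishable Priors

We have $\operatorname{dist}(h,I_j)\le3B_{j+1}=|I_j|/(4L^3)$. Lemma 3(a) therefore supplies laws $\pi_j^0$ and $\pi_j^1$ for each level.

Under the *null prior*, $s_*=0$ and all cell states are independent, with law $\pi_j^0$ at level $j$. Under the *alternative prior*, $s_*=h$ and the states are generated from level $H-1$ down to level $0$. Given the coarser levels, the states at level $j$ are independent, with law $\pi_j^1$ for eligible cells and $\pi_j^0$ for the others. Both priors produce only admissible configurations.

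Since $\mu=\phi$ on $\mathcal C$ for every configuration, $\mu$ is affine in each cell state. For a level-$j$ cell, the coefficient of $s_Q$ is zero off $\mathcal C$, and on $\mathcal C$ it is
$$\omega_Q(x)=\big(1-\chi_Q(u)^2\big)\,r\,\big(\min\{1/r,p_{j+1}\}-p_j\big)_+\in[0,1].$$
It is supported on the convex set $\{r(u,1):u\in Q,\ 0\le r\le1/p_j\}$, whose volume is at most $Cq^{-(d-1)}$. Changing $s_*$ changes $\mu$ by at most $h$, and only on $\{r\le1/q\}$, which obeys the same volume bound.

By Definition 3 and (4), each of these sets contains at most $Ckq^{-(d-1)}$ design points. For small $c_0$, this number is at most $(\tau/B_0)^2$. In particular, $|s_Q|\,\|\omega_Q(\mathsf X)\|/\tau\le1$.

Start from the alternative prior. Replace the cell states, one at a time, by independent draws from their null laws, beginning with level $0$ and moving upward. When $s_Q$ is replaced, its descendants have already been replaced, so no other state depends on it. Given all other states, its law is therefore $\pi_j^0$ or $\pi_j^1$. The conditional law of $\widehat\mu$ changes only in the direction $\omega_Q(\mathsf X)$, and Lemma 3(b) bounds the total variation cost by $2^{-L}$. The intermediate configurations need not be admissible for this argument.

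Finally, change $s_*$ to $0$. This moves the mean vector by at most $\tau h/B_0\le\tau/R$, and so costs at most $1/R$. The laws of $\widehat\mu$ under the two priors are thus within total variation distance
$$K2^{-L}+1/R\le1/K+1/R.\tag{6}$$

### C.4 The Signal under the Alternative

Call a level-$0$ cell *central* if it lies in the core of every coarser cell containing it. The cores of the central cells fill a fraction $2^{-(d-1)H}$ of $[-1,1]^{d-1}$. Under the alternative prior, each central cell is active with probability at least $1-H/L$. By Markov's inequality, at least half of them are active with probability at least $1-2H/L$. Call such configurations *good*.

If $u$ is in the core of an active level-$0$ cell, then $v(u,t)=h$ for all $t\ge4$. For $r\le1/4$, it follows that
$$\mu(x)=A\|x\|+(5A-4h)x_{(d)}+h.$$
Subdivide these cores into cubes of side $w$, where $w$ is the largest integer power of two with $Adw^2\le h$. Then $cR^{-H/2}/q\le w\le1/q$. By (4), $kw^{d-1}\ge C\log k$ for large $K$.

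On the cone over each such cube, truncated at $r=1/4$, the function $A\|x\|$ is within $Adw^2/32\le h/8$ of its linearization along the central ray. Also, $\mu=0$ on $\Omega_0$. Lemma 4 shows that every good configuration has
$$\Delta(\mu,0)\ge ck\,2^{-(d-1)H}h^2/\tau^2\ge c\,2^{-(d-1)H}R^{-2H}q^{d-1}\ge K\exp\{-C(\log\log K)^2\}.$$

A procedure with confidence $1-\alpha$ discards the origin with probability at most $\alpha$ under the null prior. By (6), there is a good configuration under which it does so with probability at most
$$\frac{\alpha+1/K+1/R}{1-2H/L}.$$
This is at most $\alpha+\eta$ for large $K$. $\square$

## D Proof of Theorem 3

(a) By Markov's inequality, the cutoff is at most $k/\alpha$, and $\|Z\|^2\le k/\beta$ with probability at least $1-\beta$. The triangle inequality bounds the threshold by $k(\alpha^{-1/2}+\beta^{-1/2})^2$.

(b) For $0<s\le\gamma/2$, define
$$m_0(x)=\frac{\gamma}{8\sqrt d}\Big(\|x\|^2-\frac d{16}\Big)_++\frac s{10},\qquad\mu(x)=m_0(x)+sx_{(d)}.$$
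Then $m_0\in\mathscr M(0)$ is $(\gamma/4)$-Lipschitz on $\mathcal X$, and $\mu\in\mathscr M$. Lemma 4, with $\mathcal U=\{[-1,1]^{d-1}\}$ and $h=s/10$, gives
$$\Delta(\mu,0)\ge cks^2/\tau^2.\tag{7}$$
For each discrepancy, we choose $s$ so that the origin is retained with probability greater than $\beta$.

*The maximum discrepancy.* Its cutoff satisfies $\mathsf D\le C\sqrt{\log k}$. The origin is retained if $\|Z\|_\infty\le\mathsf D-s/\tau$. The standard normal hazard rate at $y\ge0$ is at most $y+1$, and $k\,\mathbb P(|Z_1|>\mathsf D)\le-\log(1-\alpha)$. For $s/\tau\le\mathsf D$, a union bound therefore gives
$$\mathbb P(\mathsf D-s/\tau<\|Z\|_\infty\le\mathsf D)\le-\log(1-\alpha)\,\big(e^{(\mathsf D+1)s/\tau}-1\big).$$
Take $s=\min\{c\tau/\sqrt{\log k},\,\gamma/2\}$, with $c$ small enough that the right side is below $1-\alpha-\beta$. The origin is then retained with probability greater than $\beta$, and (7) gives the claim.

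*The quadratic discrepancy.* Let $p$ be the largest integer with
$$J\equiv p^d\le c_1\min\{k/\log k,\ N^{d/(d+4)}\},$$
where $c_1$ is small. Split $[1/2,1]^d$ into $J$ equal cubes. In each cube, place a rescaled copy of a fixed smooth bump that is supported in the interior and equals one on the core. Each core contains at least $ck/J$ design points.

Rescale the heights of the bumps to obtain functions $e_1,\dots,e_J$ for which the vectors $e_j(\mathsf X)$ are orthonormal. Then
$$\|\tau e_j\|_\infty\le C\tau\sqrt{J/k}=C\gamma\sqrt{J/N}\le Cc_1^{(d+4)/(2d)}\gamma/p^2.$$
For small $c_1$, the values, gradients, and Hessians of the $\tau e_j$ are small multiples of $\gamma$. Since $m_0$ has Hessian $\gamma I/(4\sqrt d)$ on $[1/2,1]^d$, every function $m_0+\frac\tau4\sum_j\pm e_j$ lies in $\mathscr M(0)$.

Set $s=\tau\sqrt{J/(100k)}$, which is at most $\gamma/2$. Then $a\equiv(\mu(\mathsf X)-m_0(\mathsf X))/\tau$ has norm at most $\sqrt J/10$. Choose the sign of $e_j$ to match that of $e_j(\mathsf X)^\top Z$. The resulting $\mathsf m\in\mathsf M(0)$ satisfies
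$$d^2_{\mathsf n}(\mathsf m,\widehat\mu)-\|Z\|^2\le2a^\top Z+\Big(\frac1{10}+\frac14\Big)^2J-\frac12\sum_j|e_j(\mathsf X)^\top Z|.$$
The right side has mean at most $-J/4$ and variance at most $CJ$. It is therefore negative with probability at least $1-C/J$. The origin is retained with probability at least $1-\alpha-C/J>\beta$, while (7) gives $\Delta(\mu,0)\ge cJ$. $\square$
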